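# Real Payoffs, Nash Equilibria, and Subgame Perfect Equilibria: an Equivalence for Open Preferences and Positional Strategies in Games with Nature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Roux showed that all finite sequential games over abstract outcomes have equilibria exactly when the preferences are acyclic. This paper adds moves of Nature. Outcomes form a convex set, and Nature may both draw lots and apply arbitrary continuous operations. Preferences are open binary relations, not assumed complete, transitive, or independent. Equilibria are pure and *positional*: they make equal choices in equal subgames. Three propositions are proved equivalent: 1) Each preference can be sorted by real payoffs that are averaged at chance nodes and aggregated monotonically at the other nodes of Nature. 2) Every finite game, possibly involving two additional expected-payoff maximisers, has a positional Nash equilibrium. 3) Every such game has a positional subgame perfect equilibrium. The main step represents every open interval order with convex complement by one concave and one convex function. One consequence is an exact stability theorem: a continuous evaluation of lotteries admits positional subgame perfect ε-equilibria in all finite games with chance if and only if it is within ε/2 of a nondecreasing function of an expected utility. The same method classifies the preferences over subsets of a finite set that guarantee positional subgame perfect equilibria when Nature is nondeterministic.

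*Abstract sequential game, move of Nature, positional equilibrium, interval order, expected utility, backward induction*

## 1 Introduction

### 1.1 Sequential Games and Nature

Kuhn [16] proved that finite games of perfect information with real payoffs have pure equilibria. Le Roux [17] asked how much of this depends on the real numbers. He replaced payoffs with abstract outcomes and showed that acyclicity of the preferences is necessary and sufficient, both for Nash equilibria and for subgame perfect equilibria. His proof sorts each preference topologically and then runs backward induction.

Kuhn's games have chance moves, whereas those of [17] do not. Yet the motivating examples of [17], vectors of payoffs and sets of possible payoffs, come with natural ways of combining outcomes. Once Nature combines the outcomes of several subgames, an arbitrary topological sorting no longer works, because improving a part may worsen the whole. This paper determines what replaces acyclicity when equilibria are positional, as those built in [17] are.

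### 1.2 Reducing Preferences to Payoffs

The usual routes to real payoffs start from axioms. Von Neumann and Morgenstern [20] assume completeness, transitivity, continuity, and a form of independence. Aumann [1] drops completeness. Kreps and Porteus [15] obtain recursive payoffs for multi-stage problems by adding temporal consistency. Koida [14] gives axioms for expected utility with thresholds of discrimination.

A second route starts from consistency in decision trees; see Hammond [10], Machina [18], and Huntley and Troffaes [12]. In [10, 12], the whole set of acceptable plans must agree between a tree and its subtrees, which forces a total preorder. Colaço Carr, Panangaden, and Precup [4] show that a total preorder preserved by mixing is sufficient for optimal policies to exist. Recent converses concern risk measures that satisfy dynamic programming [2] and pure equilibria of Bayesian games with complementarities [13]. Both start from a numerical evaluation.

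For a continuous total preorder over lotteries, deriving independence from subgame perfection is classical [10, 18]. That argument is unavailable for a general preference, which may compare only outcomes that are far apart. This is the situation of an agent who ignores gains of at most ε. Chambers and Echenique [3] study approximation from a different hypothesis. For a continuous total preorder over lotteries on $d+1$ prizes, ε-independence yields a utility within $(d+1)^2\varepsilon$ of an expected utility.

### 1.3 Contribution

The main result is Theorem 3. Let the outcomes form a convex set, let Nature include chance and act continuously, and let the preferences be open. Then positional Nash equilibria always exist if and only if positional subgame perfect equilibria always exist, if and only if each preference is sorted by a real-valued recursion that takes *expectations* at chance nodes. The games here may involve two additional expected-payoff maximisers.

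There are four further contributions.

- For arbitrary moves of Nature and arbitrary preferences, Theorem 1 characterises the existence of positional subgame perfect equilibria by interval orders.
- Theorem 2, the main step, represents the relevant interval orders by a concave and a convex function.
- For a continuous evaluation of lotteries, Corollary 3 identifies the least ε for which positional ε-equilibria always exist. The answer is exact and does not depend on the number of prizes.
- Corollary 4 treats the lack of information discussed in [17, Section 3.2] as a move of Nature, for finitely many prizes.

The reduction to one-agent games is in the spirit of Gimbert and Zielonka [9]. Lemma 4 is inspired by Pratt's comparison of risk aversion [19] and Debreu's least concave utilities [5]. Unlike the proofs of [17], those below use Tychonoff's theorem and have not been machine-checked.

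### 1.4 Contents

Section 2 defines games, equilibria, and payoff systems. Section 3 generalises topological sorting. Section 4 shows that chance makes the sorting numerical. Section 5 proves the equivalence and discusses its consequences and limitations.

## 2 Sequential Games with Nature

### 2.1 Moves of Nature

Fix a non-empty set $O$ of *outcomes* and a family $\Phi$ of operations $f:O^k\to O$, with $k\ge1$ depending on $f$. These are the *moves of Nature*. Nature *includes chance* if $O$ is a convex subset of a real vector space and $\Phi$ contains every *chance move*
$$(p_1,\dots,p_k)\mapsto\sum_i\lambda_ip_i .$$
Weights such as the $\lambda_i$ are always positive and sum to $1$.

Three examples are worth keeping in mind.

- The set $\Delta(X)$ of finitely supported lotteries over a set $X$ of prizes, with chance only. It carries the total variation distance $d$. The lottery concentrated on $x$ is $\delta_x$, and $E_pw$ is the expectation of $w:X\to\mathbb R$ under $p$.
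- The probability distributions over streams of rewards, with chance and with one unary move per reward, which puts that reward in front of the stream.
- The non-empty subsets of $X$, with binary union as the only move. Here Nature is nondeterministic and does not include chance.

### 2.2 Games and Strategy Profiles

Fix a set of agents. *Games* are defined inductively.

- An outcome is a game, called a leaf.
- If $a$ is an agent and $g_1,\dots,g_k$ are games, with $k\geq 1$, then $\langle a:g_1,\dots,g_k\rangle$ is a game, whose root is a decision node owned by $a$.
- If $f\in\Phi$ has arity $k$ and $g_1,\dots,g_k$ are games, then $f(g_1,\dots,g_k)$ is a game. For a chance move it is written $\sum_i\lambda_ig_i$.

A *scenario* is a game without decision nodes. Evaluating its operations gives its outcome $\mathrm{out}(e)$. A *profile* $s$ chooses one child at every decision node. Replacing each decision node by the chosen child gives a scenario, whose outcome is written $\mathrm{out}(s)$.

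A profile is *positional* if it makes the same choice in equal subgames. This is a form of subgame consistency [11]. It amounts to using Markov strategies on the acyclic graph obtained by merging equal subgames.

Games may also involve two *traditional agents* $b$ and $c$. In that case each leaf carries, besides its outcome, a real payoff for each of them. They maximise expected payoff and, for definiteness, regard the other moves of Nature as uniform draws. A *one-agent game* involves a single agent, who is not traditional. It is *binary* if all its decision nodes have two children.

### 2.3 Concepts of Equilibrium

Each non-traditional agent $a$ has a *preference*, which is a binary relation $\prec_a$ over $O$. The formula $p\prec_a q$ means that $a$ prefers $q$ to $p$.

As in [17], an agent can *convert* a profile by changing his choices at any nodes that he owns. The new profile need not be positional. A profile is a *Nash equilibrium* if no agent can convert it into a profile whose outcome he prefers or, for a traditional agent, whose payoff is greater. It is a *subgame perfect equilibrium* if it induces a Nash equilibrium in every subgame.

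### 2.4 Payoff Systems

Assume that Nature includes chance. Informally, a payoff system is what is needed to write a Bellman equation.

**Definition 1.** A *payoff system* consists of an interval $J\subseteq\mathbb R$, a function $u:O\to J$, and a nondecreasing function $F_f:J^k\to J$ for each $k$-ary move $f$ other than chance. The value of a scenario is defined by
$$\mathrm{val}(p)=u(p),\qquad \mathrm{val}\Big(\sum_i\lambda_ie_i\Big)=\sum_i\lambda_i\,\mathrm{val}(e_i),$$
$$\mathrm{val}(f(e_1,\dots,e_k))=F_f(\mathrm{val}(e_1),\dots,\mathrm{val}(e_k)).$$
The system *sorts* a preference $\prec$ if, for all scenarios $e$ and $e'$,
$$\mathrm{out}(e)\prec\mathrm{out}(e')\ \Rightarrow\ \mathrm{val}(e)<\mathrm{val}(e').$$

Two scenarios with the same outcome may have different values.

## 3 Sorting in the Presence of Nature

This section assumes nothing about Nature or the preferences, except that Lemma 1 refers to Definition 1.

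### 3.1 Admissible Relations

The formula $p\unrhd q$ below may be read as "the agent can settle for $p$ when $q$ is available".

**Definition 2.** A relation $\unrhd$ over $O$ is *admissible* if it is

- reflexive;
- *Ferrers*: if $p\unrhd q$ and $p'\unrhd q'$, then $p\unrhd q'$ or $p'\unrhd q$;
- *stable*: if $p_i\unrhd q_i$ for all $i$, then $f(p_1,\dots,p_k)\unrhd f(q_1,\dots,q_k)$ for every $k$-ary $f\in\Phi$.

It *sorts* $\prec$ if $p\prec q$ implies $p\not\unrhd q$.

The first two conditions say that the complement of $\unrhd$ is an interval order [7]. Write
$$L(p)=\{q\mid p\unrhd q\}.$$
The Ferrers condition says that the sets $L(p)$ are totally ordered by inclusion.

If $\unrhd$ sorts $\prec$, then $p\prec q$ implies $L(p)\subsetneq L(q)$, so $\prec$ is acyclic. When $\Phi$ is empty, the converse follows by linear extension. So the definition generalises acyclicity.

**Lemma 1.** *A preference sorted by a payoff system is sorted by an admissible relation.*

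*Proof.* Let $p\unrhd q$ if there are scenarios $e$ and $e'$ with outcomes $p$ and $q$ such that $\mathrm{val}(e)\ge\mathrm{val}(e')$. This relation is reflexive and sorts the preference. It is Ferrers because values are totally ordered. It is stable because averages and the $F_f$ are nondecreasing. ∎

### 3.2 Backward Induction

An admissible relation need not be transitive, but it still supports backward induction.

**Lemma 2.** *If each preference is sorted by an admissible relation, then every game has a positional subgame perfect equilibrium.*

*Proof.* Let $\unrhd_a$ sort $\prec_a$, with associated sets $L_a(p)$. For a traditional agent, read "payoff" for "outcome" and $\ge$ for $\unrhd_a$.

Define a profile $BI(g)$ recursively. It uses $BI$ in all children of the root. If $a$ owns the root and the children yield $p_1,\dots,p_k$, it chooses the leftmost $i$ for which $L_a(p_i)$ is largest. This profile is positional.

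By induction on $g$, if $a$ can convert $BI(g)$ into $s$, then $\mathrm{out}(BI(g))\unrhd_a\mathrm{out}(s)$. Indeed, at a leaf this is reflexivity. At a node of Nature it follows from stability. At a node of another agent it is inherited from the chosen child. At a node of $a$ where $s$ chooses child $j$, one has $\mathrm{out}(s)\in L_a(p_j)\subseteq L_a(p_i)$.

Hence no conversion is profitable, in any subgame. ∎

### 3.3 From Equilibria to Admissible Relations

Conversely, equilibria of different games can be made to agree with one another, and they then reveal an admissible relation.

**Lemma 3.** *If every binary one-agent game of agent $a$ has a positional subgame perfect equilibrium, then an admissible relation sorts $\prec_a$.*

*Proof.* All games in this proof are binary one-agent games of $a$. A *rule* assigns "left" or "right" to every game whose root is a decision node. It thus induces a positional profile in every game.

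The rules form a compact product space. For each game $g$, those inducing a subgame perfect equilibrium of $g$ form a closed set. Finitely many games can be joined into one by decision nodes, so these closed sets have the finite intersection property. Hence some rule $\sigma$ induces a subgame perfect equilibrium in every game.

Let $p\unrhd q$ if there is a game in which $\sigma$ yields $p$ and some profile yields $q$. This relation sorts $\prec_a$. Leaves show reflexivity, and the games $f(g_1,\dots,g_k)$ show stability.

Suppose that $g$ witnesses $p\unrhd q$ and $g'$ witnesses $p'\unrhd q'$. In $\langle a:g,g'\rangle$, the rule yields $p$ or $p'$, and both $q$ and $q'$ are available. So the relation is Ferrers. ∎

Lemmas 2 and 3 give the following.

**Theorem 1.** *For arbitrary moves of Nature and arbitrary preferences, the following are equivalent.*

1. *Each preference is sorted by an admissible relation.*
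2. *Every game has a positional subgame perfect equilibrium.*
3. *Every binary one-agent game has a positional subgame perfect equilibrium.*

## 4 Admissible Relations and Chance

In this section Nature includes chance and $\unrhd$ is admissible. In particular, $\unrhd$ is a convex subset of $O\times O$. The sets $L(p)$ provide an ordinal scale. The goal is to put numbers on that scale in a way that respects expectation.

### 4.1 Interpolation of Sequences

For two nonnegative sequences, each defined on some set of integers, write $\alpha\sqsubseteq\beta$ if
$$\alpha_j\beta_i\le\alpha_i\beta_j\quad\text{for all }i<j\text{ in both domains}.$$
For probability vectors this is the likelihood-ratio order. The sequence $\gamma$ below will give the increments of the numerical scale.

**Lemma 4.** *Let $m\ge1$. Let $\mathcal A$ be a set of nonnegative sequences, each defined on a final segment of $\{1,\dots,m\}$. Let $\mathcal B$ be a set of nonnegative sequences, each defined on an initial segment. Assume that $\alpha\sqsubseteq\beta$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Then some nonzero nonnegative sequence $\gamma_1,\dots,\gamma_m$ satisfies $\alpha\sqsubseteq\gamma\sqsubseteq\beta$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.*

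*Proof.* By induction on $m$. Let $S$ be the set of pairs $(\alpha,j)$ such that $\alpha\in\mathcal A$ is defined at $1$, $j>1$, and $\alpha_j>0$. If $S$ is empty, then $\gamma=(1,0,\dots,0)$ works. This covers $m=1$.

Otherwise, obtain $\gamma_2,\dots,\gamma_m$ from the induction hypothesis applied to the restrictions to $\{2,\dots,m\}$, and set
$$\gamma_1=\inf_{(\alpha,j)\in S}\frac{\gamma_j\alpha_1}{\alpha_j}.$$
Then $\alpha\sqsubseteq\gamma$ for all $\alpha\in\mathcal A$.

It remains to prove $\gamma_k\beta_1\le\gamma_1\beta_k$ whenever $\beta\in\mathcal B$ is defined at $k>1$. Let $(\alpha,j)\in S$. If $j\le k$, then
$$\gamma_k\beta_1\alpha_j\le\gamma_k\beta_j\alpha_1\le\gamma_j\beta_k\alpha_1 .$$
If $k<j$, then
$$\gamma_k\beta_1\alpha_j\le\gamma_j\beta_1\alpha_k\le\gamma_j\beta_k\alpha_1 .$$
Divide by $\alpha_j$ and take the infimum over $S$. ∎

### 4.2 Cuts and Scales

A *cut* is a pair $(U,L)$ of convex subsets of $O$ such that

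- **(C1)** $p\unrhd q$ for all $p\in U$ and $q\in L$;
- **(C2)** if $p\unrhd q$, then $p\in U$ or $q\in L$.

Cuts are ordered by letting $(U,L)\le(U',L')$ when $U\supseteq U'$ and $L\subseteq L'$. The next lemma numbers a finite chain of cuts.

**Lemma 5.** *Let $(U_0,L_0)\le\dots\le(U_m,L_m)$ be cuts, with $m\ge1$. There are numbers $0=\varphi(0)\le\dots\le\varphi(m)=1$ such that the following hold for all indices $t,t_i$ and weights $\lambda_i$.*

*(a) If $q_i\in L_{t_i}$ for all $i$ and $\sum_i\lambda_iq_i\notin L_t$, then $\sum_i\lambda_i\varphi(t_i)\ge\varphi(t)$.*

*(b) If $p_i\in U_{t_i}$ for all $i$ and $\sum_i\lambda_ip_i\notin U_t$, then $\sum_i\lambda_i\varphi(t_i)\le\varphi(t)$.*

*Proof.* **First step: measuring the cuts.** A *probe* is the convex hull of finitely many points of $O\times\mathbb R$. For a probe $P$, put
$$h_P(t)=\sup\{v\mid(q,v)\in P,\ q\in L_t\},\qquad k_P(t)=\inf\{v\mid(p,v)\in P,\ p\in U_t\}.$$
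Each is left undefined when the set is empty. Both functions are finite and nondecreasing. The first is defined on a final segment of indices and the second on an initial segment.

Let $\mathcal A$ consist of the sequences $\alpha_t=h_P(t)-h_P(t-1)$. Let $\mathcal B$ consist of the sequences $\beta_t=k_Q(t)-k_Q(t-1)$. Here $P$ and $Q$ range over all probes.

**Second step: $\alpha\sqsubseteq\beta$.** Fix $P$ and $Q$. Let $C\subseteq\mathbb R^2$ be the closure of
$$\{(w,v)\mid (p,w)\in Q,\ (q,v)\in P,\text{ and }p\unrhd q\text{ for some }p,q\}.$$
This set is convex. Consider the interval of indices $t$ at which $z_t=(k_Q(t),h_P(t))$ is defined. By (C1), $z_t\in C$. By (C2), no point of $C$ is both strictly to the left of $z_t$ and strictly above it.

The increments $z_t-z_{t-1}$ are the vectors $(\beta_t,\alpha_t)$. Discard those that are zero. Suppose that two consecutive remaining ones, with indices $i<j$, satisfy $\alpha_j\beta_i>\alpha_i\beta_j$. Choose a real $\rho$ with
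$$\beta_j/\beta_i<\rho<\alpha_j/\alpha_i,$$
where the right-hand side may be infinite. Since $z_{j-1}=z_i$,
$$\frac{\rho z_{i-1}+z_j}{\rho+1}=z_i+\frac{(\beta_j-\rho\beta_i,\ \alpha_j-\rho\alpha_i)}{\rho+1}.$$
This point of $C$ is strictly to the left of $z_i$ and strictly above it, a contradiction. So the slopes $\alpha_t/\beta_t\in[0,\infty]$ of the nonzero increments are nonincreasing. This means that $\alpha\sqsubseteq\beta$.

Take $\gamma$ from Lemma 4, scaled to have sum $1$, and set $\varphi(t)=\gamma_1+\dots+\gamma_t$.

**Third step: property (a).** If all $t_i>t$, the conclusion is immediate. Otherwise, the probability vectors $\mu$ with $\sum_i\mu_iq_i\in L_t$ form a non-empty convex set that does not contain $\lambda$. Separate within the affine space $\sum_i\mu_i=1$. This gives a non-constant vector $v$ such that $v\cdot\mu\le v\cdot\lambda$ for all these $\mu$. After adding a constant to $v$, assume $v\cdot\lambda=0$. Since all weights are positive, some $v_i$ is positive.

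Let $P$ be the probe spanned by the $(q_i,v_i)$, with increments $\alpha$. Then $h_P(t)\le0$ and $h_P(t_i)\ge v_i$. Therefore
$$\sum_i\lambda_i\big(h_P(t_i)-h_P(t)\big)\ge0,\tag{1}$$
and at least one term is positive.

For $n>t$, let $\omega_n$ be the total weight of the $i$ with $t_i\ge n$. For $n\le t$, let $\omega_n$ be the total weight of the $i$ with $t_i<n$. For a sequence $x$, write
$$x^+=\sum_{n>t}\omega_nx_n,\qquad x^-=\sum_{n\le t}\omega_nx_n,$$
omitting the terms with $\omega_n=0$. The sequence $\alpha$ is defined at all remaining indices.

Inequality (1) reads $\alpha^+\ge\alpha^-$, and its positive term gives $\alpha^+>0$. Multiply $\alpha_j\gamma_i\le\alpha_i\gamma_j$ by $\omega_i\omega_j$ and sum over $i\le t<j$. This gives
$$\alpha^+\gamma^-\le\alpha^-\gamma^+\le\alpha^+\gamma^+.$$
Hence $\sum_i\lambda_i\varphi(t_i)-\varphi(t)=\gamma^+-\gamma^-\ge0$.

**Fourth step: property (b).** If all $t_i<t$, the conclusion is immediate. Otherwise, separation gives a non-constant $v$ such that $v\cdot\mu\ge v\cdot\lambda=0$ whenever $\sum_i\mu_ip_i\in U_t$.

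The probe $Q$ spanned by the $(p_i,v_i)$ satisfies $k_Q(t)\ge0$ and $k_Q(t_i)\le v_i$, and some $v_i$ is negative. With the notation above, its increments satisfy $\beta^+\le\beta^-$ and $\beta^->0$. From $\gamma\sqsubseteq\beta$,
$$\gamma^+\beta^-\le\gamma^-\beta^+\le\gamma^-\beta^-.$$
Hence $\gamma^+\le\gamma^-$, as required. ∎

### 4.3 Payoffs on a Finite Set

Let $Z\subseteq O$. Call $u:Z\to\mathbb R$ *sound* if
$$\sum_i\lambda_ip_i\ \not\unrhd\ \sum_j\mu_jq_j\quad\Rightarrow\quad\sum_i\lambda_iu(p_i)\le\sum_j\mu_ju(r_j)\tag{2}$$
for all weights, all $p_i,r_j\in Z$, and all $q_j\in O$ with $r_j\unrhd q_j$. By reflexivity, one may take $r_j=q_j$ when $q_j\in Z$. Soundness is preserved by increasing affine transformations.

**Lemma 6.** *If $Z$ is finite and the sets $L(z)$, for $z\in Z$, are not all equal, then there is a non-constant sound function on $Z$.*

*Proof.* For $z\in O$, define
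$$\kappa(z)=\big(\{p\mid L(p)\supseteq L(z)\},\,L(z)\big),\qquad \kappa^+(z)=\big(\{p\mid L(p)\supsetneq L(z)\},\,L(z)\big).$$
The set $L(z)$ is convex. So are the first components, since $L(p)\subseteq L(p')$ implies $L(p)\subseteq L(\lambda p+(1-\lambda)p')$. Conditions (C1) and (C2) hold because the sets $L(p)$ form a chain. For the same reason, all these cuts together form a chain.

The functions $Z\to[0,1]$ attaining both $0$ and $1$ form a compact set, and each instance of (2) is a closed condition. It therefore suffices to satisfy finitely many instances whose premises hold.

For each such instance, write $p=\sum_i\lambda_ip_i$ and $q=\sum_j\mu_jq_j$. Consider the finite chain consisting of the cuts $\kappa^+(p)$ of these instances and the cuts $\kappa(z)$ for $z\in Z$. It has at least two members. Number it by Lemma 5, and let $u(z)=\varphi(\kappa(z))$.

Fix an instance and write $\kappa^+(p)=(U,L)$. Then $p\notin U$ and $q\notin L$. Moreover, $p_i$ lies in the first component of $\kappa(p_i)$, and $q_j$ lies in the second component of $\kappa(r_j)$. Lemma 5 gives
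$$\sum_i\lambda_iu(p_i)\le\varphi(\kappa^+(p))\le\sum_j\mu_ju(r_j).$$

By convexity, some $p_i$ is outside $U$ and some $q_j$ is outside $L$. For these indices, $\kappa(p_i)<\kappa^+(p)<\kappa(r_j)$. So the first and last cuts of the chain come from $Z$, and $u$ attains $0$ and $1$. ∎

For lotteries this already yields expected utility up to ties, with no continuity assumption.

**Corollary 1.** *Let $X$ be finite with at least two elements, and let $\unrhd$ be admissible over $\Delta(X)$. There is a non-constant $w:X\to\mathbb R$ such that $p\not\unrhd q$ implies $E_pw\le E_qw$.*

*Proof.* If all the sets $L(\delta_x)$ are equal, they contain every vertex. By convexity, $\unrhd$ is then the full relation, and any non-constant $w$ works. Otherwise, apply Lemma 6 to the set of vertices. ∎

### 4.4 Closed Admissible Relations

From now on, any topology on a convex set $O$ is assumed to make $(\lambda,p,q)\mapsto\lambda p+(1-\lambda)q$ continuous on $[0,1]\times O\times O$.

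**Theorem 2.** *Let $\unrhd$ be a reflexive Ferrers relation that is closed and convex in $O\times O$. There are a concave function $\overline u:O\to\mathbb R$ and a convex function $\underline u:O\to\mathbb R$, with $\underline u\le\overline u$, such that*
$$p\unrhd q\iff\overline u(p)\ge\underline u(q).$$

*Proof.* If $\unrhd$ is the full relation, take both functions to be zero. Otherwise, fix outcomes $o_0\not\unrhd o_1$. In particular, $L(o_0)\neq L(o_1)$. By closedness, for all $z,z'\in O$ one can fix $\eta=\eta(z,z')\in(0,1)$ such that
$$(1-\eta)o_0+\eta z\ \not\unrhd\ (1-\eta)o_1+\eta z'.\tag{3}$$

**First step: a sound function on $O$.** Let $Z$ be finite and contain $o_0$ and $o_1$. Let $u$ be given by Lemma 6. By (2) and (3),
$$u(z)-u(z')\le\frac{1-\eta(z,z')}{\eta(z,z')}\big(u(o_1)-u(o_0)\big)\qquad(z,z'\in Z).$$
Since $u$ is not constant, $u(o_1)>u(o_0)$. Normalise so that $u(o_0)=0$ and $u(o_1)=1$. Then
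$$|u(z)|\le B(z):=\max\{1/\eta(z,o_0),\,1/\eta(o_0,z)\},$$
and this bound does not depend on $Z$.

In the compact space $\prod_{z\in O}[-B(z),B(z)]$, the normalised functions that are sound on $Z$ thus form a non-empty closed set. These sets have the finite intersection property as $Z$ varies. Hence some normalised $u:O\to\mathbb R$ is sound on all of $O$.

**Second step: the two functions.** Define
$$\overline u(p)=\sup\Big\{\sum_i\lambda_iu(p_i)\ \Big|\ \sum_i\lambda_ip_i=p\Big\},$$
$$\underline u(q)=\inf\Big\{\sum_j\mu_ju(r_j)\ \Big|\ \sum_j\mu_jq_j=q\text{ and }r_j\unrhd q_j\text{ for all }j\Big\}.$$
Mixing decompositions shows that $\overline u$ is concave and $\underline u$ is convex. Clearly $\underline u\le u\le\overline u$. Soundness gives
$$p\not\unrhd q\ \Rightarrow\ \overline u(p)\le\underline u(q).\tag{4}$$
Apply (4) to (3) with $z'=z$. By concavity and convexity,
$$\eta\,\overline u(z)\le1-\eta+\eta\,\underline u(z).$$
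Together with $\underline u\le u\le\overline u$, this shows that both functions are finite.

**Third step: the equivalence.** If $p\unrhd q$, then $\underline u(q)\le u(p)\le\overline u(p)$. Conversely, assume $\overline u(p)\ge\underline u(q)$. For every $\theta\in(0,1)$,
$$\overline u\big((1-\theta)p+\theta o_1\big)\ge(1-\theta)\overline u(p)+\theta>(1-\theta)\underline u(q)\ge\underline u\big((1-\theta)q+\theta o_0\big).$$
By (4), the two mixtures are related by $\unrhd$. Letting $\theta$ tend to $0$ gives $p\unrhd q$. ∎

## 5 Existence of Equilibria

In Subsections 5.1 to 5.3, Nature includes chance, all its moves are continuous, and every preference is *open* as a subset of $O\times O$.

### 5.1 From Nash Equilibria to Subgame Perfection

A Nash equilibrium may behave badly in a subgame that is not reached. The traditional agents can expose such behaviour. Informally, $b$ reports the choices of the agent under study, and $c$ uses the reports to steer the play into a subgame where those choices fail.

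**Lemma 7.** *If every game has a positional Nash equilibrium, then every binary one-agent game has a positional subgame perfect equilibrium.*

*Proof.* Let $G$ be a binary one-agent game of $a$ with no positional subgame perfect equilibrium. If $G$ has no decision node, then $p\prec_ap$ for some outcome $p$, and the leaf $p$ has no Nash equilibrium.

Otherwise, let $D$ be the set of distinct subgames of $G$ rooted at decision nodes. The positional profiles of $G$ are the maps $\sigma:D\to\{\text{left},\text{right}\}$. For each $\sigma$, choose a subgame $g_\sigma$ in which it is not a Nash equilibrium.

**The construction.** Fix an outcome $o$. Write $[y,z]$ for the leaf with outcome $o$ that pays $y$ to $b$ and $z$ to $c$. Let $\eta\in(0,1)$.

Define a marked copy $g'$ of each subgame $g$ recursively. Leaves keep their outcomes and pay $0$ to both traditional agents. Nodes of Nature are kept, with marked children. For $g=\langle a:g_1,g_2\rangle$, put
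$$g'=\big\langle a:\ (1-\eta)g_1'+\eta[-M_g,0],\ \ (1-\eta)g_2'+\eta[M_g,0]\big\rangle .$$
Here $M_g$ is so large that $b$'s payoff is negative in every profile of the left child and positive in every profile of the right child.

For $g\in D$, define
$$N_g=\langle b:g',[0,1]\rangle,\qquad T_{g,\text{left}}=N_g,\qquad T_{g,\text{right}}=\tfrac12N_g+\tfrac12[0,\tfrac12].$$
Let $H$ be the game in which $c$ first chooses a map $\sigma$, and the play continues in
$$(1-\eta)\,g_\sigma'+\frac{\eta}{|D|}\sum_{g\in D}T_{g,\sigma(g)}.$$

The shape of $H$ and the outcomes at its leaves do not depend on $\eta$. The outcome of each profile is a continuous function of $\eta$. As $\eta$ tends to $0$, it tends to the outcome of the corresponding profile of $g_\sigma$, where $\sigma$ is $c$'s choice. There are finitely many profiles and $\prec_a$ is open. So $\eta$ can be fixed small enough that every preference of $a$ between these limits also holds in $H$.

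**The contradiction.** Suppose that $H$ has a positional Nash equilibrium. The choices of $a$ at the roots of the games $g'$, for $g\in D$, define a map $\tau$.

Whatever $c$ chooses, a copy of every $N_g$ is reached with positive probability. No node of $b$ lies below another one. So $b$ chooses optimally at that copy and, by positionality, in the same way at all copies. Thus $N_g$ pays $c$ the amount $1$ if $\tau(g)$ is left, and $0$ otherwise.

Consequently, the games $T_{g,\text{left}}$ and $T_{g,\text{right}}$ pay $c$ respectively $1$ and $3/4$ if $\tau(g)$ is left, and $0$ and $1/4$ otherwise. Each $g'_\sigma$ pays him $0$. His unique best choice is therefore $\sigma=\tau$.

Now $a$ has a profitable conversion of $\tau$ in $g_\tau$. By the choice of $\eta$, performing it in the branch $g'_\tau$ of weight $1-\eta$ is profitable in $H$. This is a contradiction. ∎

### 5.2 General Case

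**Theorem 3.** *Assume that Nature includes chance, that its moves are continuous, and that the preferences are open. Games may involve the two traditional agents. The following are equivalent.*

1. *Each preference is sorted by a payoff system.*
2. *Every game has a positional Nash equilibrium.*
3. *Every game has a positional subgame perfect equilibrium.*
4. *Every binary one-agent game has a positional subgame perfect equilibrium.*

*Proof.* Lemmas 1 and 2 show that 1 implies 3. Clearly 3 implies 2. Lemma 7 shows that 2 implies 4.

Assume 4 and fix a preference $\prec$. By Lemma 3, an admissible relation $R$ sorts it. Let $\unrhd$ be the closure of $R$. It is reflexive, it is stable by continuity, and it sorts $\prec$ because $\prec$ is open.

It is also Ferrers. Otherwise there would be $p\unrhd q$ and $p'\unrhd q'$, with neighbourhoods $P,Q,P',Q'$ of these four points such that $P\times Q'$ and $P'\times Q$ miss $R$. But $P\times Q$ and $P'\times Q'$ meet $R$, which contradicts the Ferrers property of $R$.

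Take $\underline u$ and $\overline u$ from Theorem 2, and let $I(p)=[\underline u(p),\overline u(p)]$. By concavity and convexity,
$$y_i\in I(p_i)\text{ for all }i\quad\Rightarrow\quad\sum_i\lambda_iy_i\in I\Big(\sum_i\lambda_ip_i\Big).\tag{5}$$
In particular, $J=\bigcup_pI(p)$ is an interval. Put $u=\overline u$. For every move $f$ other than chance and $y_1,\dots,y_k\in J$, put
$$F_f(y_1,\dots,y_k)=\sup\{\underline u(f(q_1,\dots,q_k))\mid\underline u(q_i)\le y_i\text{ for all }i\}.$$
This function is nondecreasing.

Suppose that $y_i\in I(p_i)$ for all $i$. The tuple $(p_i)$ takes part in the supremum. Every tuple $(q_i)$ that takes part satisfies $p_i\unrhd q_i$, and hence $f(p_1,\dots,p_k)\unrhd f(q_1,\dots,q_k)$. Therefore
$$F_f(y_1,\dots,y_k)\in I(f(p_1,\dots,p_k)).\tag{6}$$
So $F_f$ maps $J^k$ into $J$, and these data form a payoff system.

By (5), (6), and induction, $\mathrm{val}(e)\in I(\mathrm{out}(e))$ for every scenario $e$. If $\mathrm{out}(e)\prec\mathrm{out}(e')$, then
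$$\mathrm{val}(e)\le\overline u(\mathrm{out}(e))<\underline u(\mathrm{out}(e'))\le\mathrm{val}(e').$$
So the system sorts $\prec$. ∎

### 5.3 Lotteries and Approximate Equilibria

For lotteries, the existence of equilibria replaces the axioms of transitivity and independence in a one-way representation of Aumann's kind.

**Corollary 2.** *Let $O=\Delta(X)$ for an arbitrary set $X$, with chance only, and let the preferences be open. The statements of Theorem 3 hold if and only if, for each preference $\prec$, there is $w:X\to\mathbb R$ such that*
$$p\prec q\ \Rightarrow\ E_pw<E_qw .$$

*Proof.* Given a payoff system that sorts $\prec$, let $w(x)=u(\delta_x)$. The scenario that draws the leaf $\delta_x$ with probability $p(x)$ has outcome $p$ and value $E_pw$. Conversely, $u(p)=E_pw$ defines a payoff system in which $\mathrm{val}(e)=E_{\mathrm{out}(e)}w$. ∎

Now let an agent evaluate outcomes by a continuous function $V:O\to\mathbb R$. For $\varepsilon\ge0$, define the open preference
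$$p\prec_{V,\varepsilon}q\iff V(q)>V(p)+\varepsilon .$$
Equilibria for this preference are the usual ε-equilibria for $V$.

**Corollary 3.** *The statements of Theorem 3 hold for $\prec_{V,\varepsilon}$ if and only if there are a payoff system and a nondecreasing function $\psi$ on its set of values such that*
$$|V(\mathrm{out}(e))-\psi(\mathrm{val}(e))|\le\varepsilon/2\quad\text{for all scenarios }e.$$
*For $\Delta(X)$ with chance only, they hold if and only if there are $w:X\to\mathbb R$ and a nondecreasing $\psi$ such that*
$$|V(p)-\psi(E_pw)|\le\varepsilon/2\quad\text{for all }p\in\Delta(X).$$

*Proof.* A payoff system sorts $\prec_{V,\varepsilon}$ exactly when
$$\mathrm{val}(e')\le\mathrm{val}(e)\ \Rightarrow\ V(\mathrm{out}(e'))\le V(\mathrm{out}(e))+\varepsilon .$$
This follows from the existence of $\psi$. Conversely, if it holds, define for each attained value $y$
$$\psi(y)=\sup\{V(\mathrm{out}(e'))\mid\mathrm{val}(e')\le y\}-\varepsilon/2 .$$
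This function is nondecreasing. At $y=\mathrm{val}(e)$, the supremum lies between $V(\mathrm{out}(e))$ and $V(\mathrm{out}(e))+\varepsilon$. For lotteries, use the payoff system $u(p)=E_pw$ supplied by Corollary 2. ∎

Thus the least tolerance that guarantees positional equilibria is exactly twice the uniform distance from $V$ to the nondecreasing functions of expected utilities. In particular, consider the loss measured by $V$ in the worst subgame of the worst game with chance. No pure positional decision rule has a smaller worst-case loss than the best expected-utility maximiser.

### 5.4 Lack of Information

Let $X$ be finite. Let the outcomes be its non-empty subsets, and let union be the only move of Nature. Although no probabilities are involved, Section 4 settles this case too.

Consider an ordered binary tree whose leaves are the elements of $X$. Order its nodes from left to right, placing each internal node between its two subtrees. Let $\nu(S)$ be the lowest common ancestor of the elements of $S$. Such trees also describe the order-preserving semilattice operations on finite chains [6]. Dynamic consistency under ignorance is studied for complete preferences in [8].

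**Corollary 4.** *For arbitrary preferences over the non-empty subsets of a finite set $X$, with union as the only move, every game has a positional subgame perfect equilibrium if and only if each preference $\prec$ has a tree as above such that*
$$S\prec T\ \Rightarrow\ \nu(S)<\nu(T).$$

*Proof.* Given a tree, let $S\unrhd T$ if $\nu(S)\ge\nu(T)$. This relation is reflexive and Ferrers, and it sorts $\prec$.

The node $\nu(S\cup S')$ lies in the interval between $\nu(S)$ and $\nu(S')$, and is an ancestor of every node in that interval. If both endpoints move weakly to the right, this node cannot move strictly to the left. Indeed, the old node and the new one would then belong to both intervals, and each would be an ancestor of the other. So $\unrhd$ is stable, and Theorem 1 applies.

Conversely, let an admissible $\unrhd$ sort $\prec$, and proceed by induction on $|X|$. If $|X|=1$, then $\prec$ is empty.

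Otherwise, relate two lotteries when their supports are related by $\unrhd$. This is admissible over $\Delta(X)$. By Corollary 1, there is a non-constant $w$ such that $S\prec T$ implies $E_pw\le E_qw$ for all $p$ and $q$ with supports $S$ and $T$. Taking limits gives
$$\max_Sw\le\min_Tw.$$

Let $X_0$ be the set where $w$ is minimal, and let $X_1$ be its complement. Then $S\prec T$ implies $S\subseteq X_0$ or $T\subseteq X_1$. Apply the induction hypothesis to both parts, and join the two trees under a new root with $X_0$ on the left.

If $S$ and $T$ lie in the same part, the induction hypothesis gives $\nu(S)<\nu(T)$. Otherwise, either $\nu(S)$ is in the left subtree and $\nu(T)$ is not, or $\nu(T)$ is in the right subtree and $\nu(S)$ is not. In both cases $\nu(S)<\nu(T)$. ∎

### 5.5 Limitations

This subsection shows that two hypotheses of Theorem 3 are needed. Both examples use chance only. The notation $[ij]$ stands for the lottery $\frac12\delta_i+\frac12\delta_j$.

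**Openness.** Without openness, statements 2 to 4 do not imply statement 1. Let $X=\{1,\dots,6\}$, and let the preference consist of the three pairs $p_i\prec q_i$ below:
$$[12]\prec[34],\qquad[35]\prec[16],\qquad[46]\prec[25].$$
Since $\sum_ip_i=\sum_iq_i$, no expected utility sorts it, even a lexicographic one.

Let $\pi:\mathbb R^6\to\mathbb R^4$ be linear, with kernel the plane spanned by the $q_i-p_i$. Order $\mathbb R^4$ lexicographically. Let $p\unrhd q$ if $\pi(p)\ge\pi(q)$ and $(p,q)$ is none of the three pairs. This relation is reflexive and sorts $\prec$.

A vector of the kernel that vanishes outside the supports of $p_i$ and $q_i$ is a multiple of $q_i-p_i$. So each $(p_i,q_i)$ is an extreme point of $\{(p,q)\mid\pi(p)=\pi(q)\}$. It follows that $\unrhd$ is convex.

A failure of the Ferrers condition would involve four lotteries with the same image under $\pi$, with $(p,q')=(p_i,q_i)$ and $(p',q)=(p_j,q_j)$ for some $i\ne j$. But $\pi$ determines the masses of $\{1,3\}$, $\{2,4\}$, and $\{5,6\}$, and these masses distinguish the three $p_i$.

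So $\unrhd$ is admissible, and all games have positional subgame perfect equilibria by Theorem 1.

**Positionality.** The word "positional" cannot be removed from statement 4. Let $X=\{1,2,3,4\}$, and consider the following pairs, which form a pattern of Allais's type:
$$(p_1,q_1)=([13],[23]),\qquad(p_2,q_2)=([24],[14]).$$
Let $p\prec q$ if $d(p,p_i)<1/20$ and $d(q,q_i)<1/20$ for some $i$. This preference is open. No expected utility sorts it, since $p_1+p_2=q_1+q_2$. Nevertheless, every one-agent game has a subgame perfect equilibrium.

To see this, let $R$ be the convex hull of the diagonal and of the pairs $(p,r)$ such that $d(p,q_i)\le1/4$ and $d(r,p_i)\le1/4$ for some $i$. Then
$$(p,r)\in R\ \text{ and }\ \min\{d(p,p_i),d(r,q_i)\}<\tfrac1{20}\quad\Rightarrow\quad d(p,r)<\tfrac15.\tag{7}$$
Indeed, in every generator of the second kind, the first component has mass at least $1/4$ outside the support of $p_i$, and the second has mass at least $1/4$ outside that of $q_i$. These generators therefore have total weight less than $1/5$.

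By induction on games, for every attainable outcome $r$ there is a subgame perfect equilibrium with an outcome $p$ such that $(p,r)\in R$. The induction hypothesis and the convexity of $R$ give a profile with such an outcome $p$ that is subgame perfect in all children of the root. If it is not a Nash equilibrium, then $p\prec q$ for some attainable $q$, through some index $i$.

Apply the same construction to $q$. This gives a profile with an outcome $p'$ such that $(p',q)\in R$. By (7), $d(r,p_i)\le1/4$ and $d(p',q_i)\le1/4$. Hence $(p',r)\in R$. Moreover, $p'$ is at distance at least $1/4$ from both $p_1$ and $p_2$, so nothing is preferred to it. The second profile is the required equilibrium.

### 5.6 Examples

**Multi-criteria games.** Let $O$ be a convex set of payoff vectors, with chance only. By Theorems 1 and 2 and the closure argument of Theorem 3, an open preference guarantees positional equilibria exactly when
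$$p\prec q\ \Rightarrow\ \overline u(p)<\underline u(q)$$
for some concave $\overline u$ and convex $\underline u\le\overline u$.

A weighted sum of the criteria need not exist. On $[-1,1]^2$, take $\overline u(x,y)=1-|x-y|$ and $\underline u(x,y)=|x+y|-1$, and let $p\prec q$ mean $\overline u(p)<\underline u(q)$. Both $(1,1)$ and $(-1,-1)$ are preferred to both other corners, which no linear function allows.

**Streams of rewards.** For distributions over streams from a finite set of rewards, with the weak topology, the moves of Subsection 2.1 are continuous. A payoff system values "receive the reward $r$, then continue at random" as $F_r$ of the expected continuation value. This is the form of recursion of Kreps and Porteus [15]. By Theorem 3, every open preference that guarantees positional equilibria is sorted by such a recursion.

**Sets of payoffs.** Le Roux [17] mentions agents who look at the lower bound of a set, at its upper bound, or at both. The first two are sorted by comb-shaped trees. An agent who welcomes a rise in either bound, the other being unchanged, has
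$$\{1,2\}\prec\{1,3\}\prec\{2,3\}.$$
A binary tree with three leaves has only two internal nodes. By Corollary 4, this acyclic preference fails to guarantee positional subgame perfect equilibria once Nature is nondeterministic.

**Conditional value at risk.** Let $X=[0,1]$ and $0<\alpha\le1/2$. Let $V(p)$ be the mean of the worst $\alpha$-fraction of $p$. The least tolerance in Corollary 3 is $\varepsilon=(1-\alpha)/2$.

For the lower bound, let $p=\alpha\delta_0+(1-\alpha)\delta_1$. The lotteries
$$p,\qquad\delta_\varepsilon,\qquad\alpha\delta_\varepsilon+(1-\alpha)\delta_1,\qquad\alpha p+(1-\alpha)\delta_1$$
have evaluations $0,\varepsilon,\varepsilon,2\varepsilon$. A smaller tolerance would require both $E_pw<w(\varepsilon)$ and $w(\varepsilon)<E_pw$.

For the upper bound, take $w(x)=\min\{2x,x+\varepsilon,1\}$. Let $p$ and $q$ satisfy $s:=V(q)>V(p)+\varepsilon$. Let $t\ge s$ be the largest prize in the worst $\alpha$-fraction of $q$. Since $w$ is concave, nondecreasing, and strictly increasing on $[0,1-\varepsilon]$,
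$$E_pw<2\varepsilon+\alpha\,w(s-\varepsilon),\qquad E_qw\ge w(t)\,(2\varepsilon+\alpha s/t).$$
If $w(t)=1$, then $E_qw>E_pw$ because $w(s-\varepsilon)\le s$. Otherwise $w(t)=t+\varepsilon$. The same conclusion then follows from $w(s-\varepsilon)\le2(s-\varepsilon)$ and
$$(t+\varepsilon)(2\varepsilon+\alpha s/t)-2\varepsilon-2\alpha(s-\varepsilon)=(t-\varepsilon)(2\varepsilon-\alpha s/t)\ge0 .$$

## 6 Conclusion

Without Nature, equilibria require only acyclic preferences. With arbitrary moves of Nature, positional subgame perfect equilibria require exactly that each preference be sorted by an admissible relation. When Nature includes chance and acts continuously, and the preferences are open, this ordinal condition becomes numerical. For games that may involve two traditional agents, the following are then equivalent:

- Each preference is sorted by real payoffs, with expectations at chance nodes.
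- Every game has a positional Nash equilibrium.
- Every game has a positional subgame perfect equilibrium.

The equivalence covers agents who ignore small gains, and it measures exactly how far such agents may depart from expected utility.

Three questions remain open here: a characterisation for randomised positional equilibria, one for non-positional equilibria with several agents, and a bound on the size of a game without equilibrium. The last would be a step towards a constructive proof like that of [17].
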